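# Dynamic Stackelberg Thresholds on Fluid Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study Stackelberg routing over time on networks of fluid queues, with one origin, one destination, constant feasible demand and no spillback. A coordinator routes a fraction $\alpha$ of the vehicles in an arbitrary time-varying way, and the other vehicles take quickest routes. The *dynamic Stackelberg threshold* is the infimum of the values of $\alpha$ for which the long-run cost can be brought below that of the best static Nash equilibrium.

We prove that this threshold is positive on every network. For integer capacities, a fixed integer demand and routes of fewer than $N$ links, it is $\Omega(N^{-3})$ in general and $\Omega(N^{-2})$ on series-parallel networks. On series-parallel networks, saving a fixed fraction of the cost requires $\alpha=\Omega(N^{-1})$. Both series-parallel exponents are attained. We construct corridors whose static threshold is any prescribed number in $(0,1)$, and on which eventually periodic strategies improve the cost with $\alpha=O(N^{-2})$ and come within a factor $1+\varepsilon$ of the system optimum with $\alpha=O_\varepsilon(N^{-1})$. On parallel networks, including those with horizontal queues, no time-varying strategy beats the static optimal Stackelberg cost.

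## I. Introduction

### A. Motivation and related work

In Stackelberg routing, a coordinator assigns routes to a *compliant* fraction $\alpha$ of the traffic, and the remaining vehicles, the *followers*, respond selfishly [12], [18], [2]. A planner first needs to know how large $\alpha$ must be before anything can be gained. Sharma and Williamson [20] called this quantity the Stackelberg threshold and computed it for parallel links with linear latencies. Jebbari, Krichene, Reilly and Bayen [10], building on [13], computed it for parallel links with horizontal queues. In their model, the coordinator gains nothing until it controls enough flow for the followers to fit on fewer links.

The article [10] closes with two questions: what happens on general topologies, and what can a coordinator achieve when the game is dynamic? We study the two together in the fluid queueing model of Vickrey [21], the standard setting for equilibria over time [11], [5].

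Uncontrolled equilibria of this model are well understood. Cominetti, Correa and Olver [6] showed that they reach a steady state, using the dual objective of a minimum-cost flow problem as a potential. Olver, Sering and Vargas Koch proved uniqueness, continuity, and convergence of approximate equilibria [16], [17]. Such results say that a small perturbation has a small effect. A positive threshold is a different kind of statement: a small, persistent and carefully timed perturbation must give no gain at all.

Interventions studied in this model include changes of capacity [1], [7] and tolls [9]. Partial control of route choice is treated numerically in [19]. Platoons have been used as moving bottlenecks to relieve a highway bottleneck [4]. Our coordinator also forms platoons, but it controls neither speeds nor departure times, and the other vehicles reroute in response. We know of no earlier bounds on Stackelberg thresholds for time-varying strategies.

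We prove three results. Let $N$ be one more than the largest number of links on a route. Section II defines a granularity $\gamma$, which is at least $1/r$ when the capacities and the demand $r$ are integers. It also defines a crossing number $\kappa\le N/2$, which equals $1$ on series-parallel networks.

1. **Thresholds persist on every network** (Theorem 1). If $\alpha\le\gamma^3/(36\kappa N^2)$, no strategy has a long-run cost below that of the best static Nash equilibrium. For any $\alpha$, the relative saving is at most $6\kappa N\alpha/\gamma^2$.
2. **Timing can replace almost all compliance** (Theorem 2). There are series-parallel corridors with static threshold $1-1/r$, for any $r>1$, on which compliance $O(N^{-2})$ gives a strict improvement and compliance $O(N^{-1})$ gives a cost within a factor $1+\varepsilon$ of the system optimum. The constants depend on $r$ and $\varepsilon$. Thus both exponents of Theorem 1 are sharp for series-parallel networks.
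3. **Timing does not help on parallel networks** (Theorem 3). The static optimal cost found in [10] bounds the cost of every time-varying strategy from below, for any link dynamics that respect the flow–latency relation of [10].

The proof of Theorem 1 starts from the potential of [6] and from its decomposition along level sets, which is also due to [6]. We add a drift estimate that holds in the presence of non-selfish flow, and an argument that charges the followers' gain to the delay of the compliant vehicles. The stages of our corridor resemble the networks that exhibit Braess's paradox over time [14]; see also [3].

### B. Organization of the article

Section II defines the game. Section III describes the equilibria induced by an arbitrary strategy, and Section IV bounds their cost from below. Section V constructs the periodic strategies. Section VI draws the consequences for thresholds and treats parallel networks. Section VII gives a numerical example.

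## II. Definitions and previous results

### A. Stackelberg routing game over time

Let $G=(V,E)$ be a finite directed multigraph with origin $s$ and destination $t$, in which every node is reachable from $s$. Link $e$ has capacity $\nu_e>0$ and free-flow time $a_e\ge0$, and no directed cycle has zero free-flow time. A *route* is a simple $s$–$t$ path.

The network is empty at time $0$. From then on, non-atomic vehicles depart from $s$ at a constant rate $r>0$, which does not exceed the maximum flow value. If $F_e(x)$ is the mass that has entered $e$ by time $x$, a vehicle entering at time $x$ leaves at time

$$T_e(x)=a_e+\max_{0\le x'\le x}\Big\{x'+\frac{F_e(x)-F_e(x')}{\nu_e}\Big\}$$

and immediately enters its next link.

We use the standard properties of this model [11], [5]. The function $T_e$ is non-decreasing and Lipschitz. The outflow rate of $e$ is at most $\nu_e$, and it equals $\nu_e$ during $(x+a_e,T_e(x))$. In particular, the vehicles that leave a link at a countable set of instants have zero mass.

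Let $\pi_v(\theta)$ be the earliest time at which $v$ can be reached from $s$ with departure time $\theta$. It is non-decreasing and Lipschitz in $\theta$. For every link $e=(v,w)$,

$$\pi_w(\theta)\le T_e(\pi_v(\theta)),\tag{1}$$

and the links for which equality holds connect $s$ to every node. The least possible travel time is $L(\theta)=\pi_t(\theta)-\theta$.

*Definition 1: Strategies and their cost.* A *strategy* with compliance rate $\alpha$ divides the departure rate $\alpha r$ among the routes, as a measurable function of time. An *induced equilibrium* divides the remaining rate $z=(1-\alpha)r$ so that almost every follower departing at $\theta$ has travel time $L(\theta)$.

Let $J(H)$ be the total travel time of all vehicles, compliant or not, that depart in $[0,H]$. The *cost* is $\liminf_{H\to\infty}J(H)/H$. We write $C(\alpha)$ for its infimum over all strategies and all equilibria that they induce.

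### B. Static equilibria and thresholds

A static assignment consists of an $s$–$t$ flow of value $r$ that respects the capacities, together with non-negative queueing delays that vanish on unsaturated links. The latency of a link is its free-flow time plus its delay. The assignment is a static Stackelberg equilibrium if a part of the flow of value $z$ uses shortest routes.

Let $\varphi(\rho)$ be the minimum of $\sum_e a_ex_e$ over feasible static flows $x$ of value $\rho$. This function is convex and piecewise linear, and $\varphi(r)$ is the system optimum. Linear programming duality gives $\varphi(r)=\max_{\pi\in\mathbb R^V}\Phi(\pi)$, where

$$\Phi(\pi)=r(\pi_t-\pi_s)-\sum_{e=(v,w)\in E}\nu_e(\pi_w-\pi_v-a_e)_+ .$$

Let $\lambda$ be the left derivative of $\varphi$ at $r$. Static Nash equilibria correspond to optimal primal–dual pairs, so the best one has latency $\lambda$ and cost $r\lambda$. The uncontrolled dynamic equilibrium reaches a steady state given by such a pair [6]. Its cost is therefore $r\lambda$ whenever $\varphi$ is differentiable at $r$. As in [10], we take the best Nash equilibrium as the benchmark.

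*Definition 2: Thresholds.* The *dynamic Stackelberg threshold* is

$$\alpha^\star=\inf\{\alpha: C(\alpha)<r\lambda\},$$

with $\alpha^\star=1$ if this set is empty. The *static threshold* is defined in the same way from static Stackelberg equilibria.

### C. Parameters of a network

Add a fictitious link $e_0=(t,s)$ with $\nu_{e_0}=r$, and let $E_0=E\cup\{e_0\}$. A *bond* is a non-empty proper set $U\subset V$ such that both $U$ and $V\setminus U$ induce connected subgraphs of $(V,E_0)$, with directions ignored.

*Definition 3: Depth, crossing number and granularity.*

- The *depth* $N$ is the largest number of links in a cycle $P+e_0$, where $P$ is a route.
- The *crossing number* $\kappa$ is the largest number of times that such a cycle leaves a bond.
- Let $g$ be the least positive number of the form $\sum_{e\in E_0}\epsilon_e\nu_e$ with $\epsilon_e\in\{-1,0,1\}$. The *granularity* is $\gamma=g/r$.

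Thus $g\le r$ and $g\le\nu_e$ for all $e$. If the capacities and the demand are integers, then $g\ge1$.

*Proposition 1:* We have $1\le\kappa\le N/2$. If $G$ is two-terminal series-parallel, then $\kappa=1$.

*Proof:* Some bond separates $s$ from $t$, and a cycle enters a set as often as it leaves it. This gives the first claim.

Suppose that a cycle leaves a bond $U$ twice, so that it meets $U$ in at least two separate arcs. A shortest path inside $U$ between different arcs meets the cycle only at its ends. These ends divide the cycle into two sides, each containing a node outside $U$. A shortest path inside $V\setminus U$ between the two sides then completes a subdivision of $K_4$. A series-parallel network with its terminals joined contains no such subdivision [8]. ∎

## III. Equilibria induced by a time-varying strategy

In this section and the next, we fix a strategy and an equilibrium that it induces.

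### A. Local relations

For $e=(v,w)\in E$, let $y_e(\theta)$ be the rate at which followers whose route contains $e$ depart at time $\theta$. Let $S_e(\theta)$ be the compliant mass that has left $e$ by time $\pi_w(\theta)$. Put

$$u_v=\pi_v',\qquad \sigma_e=S_e',\qquad y_{e_0}=z,\qquad \sigma_{e_0}=\alpha r,\qquad \sigma=\sum_{e\in E_0}\sigma_e .$$

All these quantities are non-negative, $u_s=1$, and $y(\theta)$ is a circulation on $E_0$. At each $\theta$, define

$$Q=\{e_0\}\cup\{e\in E:\pi_w-\pi_v>a_e\},\qquad E_==\{e\in E:\pi_w-\pi_v=a_e\}.$$

The links of $Q\cup E_=$ connect $s$ to every node, since they include those with equality in (1).

*Proposition 2:* Almost every follower reaches each node of its route at the earliest possible time. For almost every $\theta$ and every $e=(v,w)\in E_0$:

1. $y_e+\sigma_e\le\nu_eu_w$, with equality if $e\in Q$;
2. $u_v=u_w$ if $e\in E_=$;
3. $y_e=0$ if $e\notin Q\cup E_=$.

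*Proof:* Consider a follower departing at $\theta$ that is late at some node but on time at $t$. It enters some link $e=(v,w)$ at a time $x>\pi_v(\theta)$ and leaves it at time $\pi_w(\theta)$. By (1), $T_e$ is constant on $[\pi_v(\theta),x]$. A monotone function takes only countably many values on intervals of constancy, so such followers have zero mass. This proves the first assertion and item 3.

It follows that the cumulative outflow $O_e$ of a link $e\in E$ satisfies

$$O_e(\pi_w(\theta))=\int_0^\theta y_e+S_e(\theta).$$

Since $O_e$ is $\nu_e$-Lipschitz, $S_e$ is Lipschitz and the inequality in item 1 holds. If $e\in Q$, then $\pi_v+a_e<\pi_w\le T_e(\pi_v)$. Hence $O_e$ has slope $\nu_e$ immediately to the left of $\pi_w(\theta)$, and taking left derivatives gives equality. For $e_0$, item 1 reads $z+\alpha r=r$.

Item 2 holds because a Lipschitz function has zero derivative almost everywhere on a level set. ∎

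### B. Drift of the potential

Define the duality gap $\Psi(\theta)=\varphi(r)-\Phi(\pi(\theta))\ge0$. Followers can beat the Nash latency only while this gap is positive.

*Proposition 3:* For all $\theta$, we have $\lambda-L(\theta)\le\Psi(\theta)/g$.

*Proof:* A positive breakpoint of $\varphi$ is the value of a vertex of the polytope of feasible flows of all values. At such a vertex, the links with flow strictly between their bounds contain no undirected $s$–$t$ path. Some $s$–$t$ cut is therefore crossed only by empty or saturated links, so the breakpoint is a signed sum of capacities.

By the definition of $g$, there is no breakpoint in $(r-g,r)$, and so $\varphi(r-g)=\varphi(r)-g\lambda$. Weak duality at demand $r-g$ gives $\varphi(r-g)\ge\Phi(\pi(\theta))-gL(\theta)$, which is the claim. ∎

The next lemma says that the followers close the gap at a fixed rate, while each passage of a compliant vehicle through a link reopens it by a bounded amount.

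*Lemma 1:* Let $c=g^2/(2\kappa r)$. For almost every $\theta$ with $\Psi(\theta)>0$,

$$\Psi'(\theta)\le3\sigma(\theta)-c .$$

*Proof:* Let $u_{\min}\le1\le u_{\max}$ be the extreme values of $u$, and let $\delta=u_{\max}-u_{\min}$. For a set of links $A$, write $\nu(A)$ for its total capacity.

*Step 1: we show that $-\Psi'\ge g\delta-2\sigma$.* For $b\in(u_{\min},u_{\max})$, let $Q^+_b$ and $Q^-_b$ be the links of $Q$ that respectively leave and enter $\{v:u_v>b\}$. Put $I(b)=\nu(Q_b^+)-\nu(Q_b^-)$. Then

$$-\Psi'=\sum_{e=(v,w)\in Q}\nu_e(u_v-u_w)=\int_{u_{\min}}^{u_{\max}}I(b)\,db .$$

No link of $E_=$ crosses this level set. Conservation of $y$ and Proposition 2 therefore give

$$b\,\nu(Q_b^+)\ \ge\ \sum_{Q_b^+}y_e\ =\ \sum_{Q_b^-}y_e\ =\ \sum_{Q_b^-}(\nu_eu_w-\sigma_e).\tag{2}$$

On $Q_b^-$ we have $y_e/b\ge y_e/u_w=\nu_e-\sigma_e/u_w$. Hence

$$I(b)\ge-\sum_{Q_b^-}\sigma_e/u_w .$$

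A link belongs to $Q_b^-$ for a range of $b$ of length at most $u_w$. The negative part of $I$ thus has integral at most $\sigma$.

Suppose now that $I(b)\le0$. By connectivity $Q_b^+\cup Q_b^-$ is non-empty, so $Q_b^-$ is non-empty. From (2),

$$\sum_{Q_b^-}\big(\nu_e(u_w-b)-\sigma_e\big)\le0 .$$

Thus $b\in[u_w-\sigma_e/\nu_e,\,u_w)$ for some link $e$. These intervals have total length at most $\sigma/g$. For all other $b$, the signed sum $I(b)$ is positive, and hence at least $g$. Therefore $-\Psi'\ge g(\delta-\sigma/g)-\sigma$.

*Step 2: we show that $g\le2\kappa r\delta+\sigma$.* For $U\subseteq V$, let $A^+(U)$ be the links of $Q$ leaving $U$, and let $A^-(U)$ be the links of $Q\cup E_=$ entering $U$. Put

$$\mu(U)=\nu(A^+(U))-\nu(A^-(U)).$$

The one-sided derivative of $\Phi$ at $\pi(\theta)$ in a direction $d\in\mathbb R^V$ is $\int\mu(\{d>b\})\,db$. Since $\Phi$ is concave and $\pi(\theta)$ is not a maximizer, some $U$ has $\mu(U)>0$.

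The function $\mu$ is additive over the connected components of $U$, so we may take $U$ connected. Then $\mu(U)$ is the sum of $\mu(V\setminus U')$ over the components $U'$ of $V\setminus U$, and each $V\setminus U'$ is a bond. We may therefore take $U$ to be a bond. By the definition of $g$, we have $\mu(U)\ge g$.

Let $Y$ be the amount of $y$ leaving $U$, which equals the amount entering it. Then $Y\le\kappa r$, and Proposition 2 gives

$$Y\le u_{\max}\,\nu(A^-(U)),\qquad u_{\min}\,\nu(A^+(U))\le Y+\sigma .$$

Consequently $u_{\min}(g+Y/u_{\max})\le Y+\sigma$, which implies $gu_{\min}\le Y\delta+\sigma$. Using $u_{\min}\ge1-\delta$ and $g\le\kappa r$ proves the claim.

Step 2 gives $g\delta\ge c-\sigma$. Substituting this into Step 1 completes the proof. ∎

## IV. The cost of Stackelberg equilibria

Lemma 1 does not by itself give a threshold. By sending vehicles along routes of different lengths, a small coordinator can gather them into bursts during which $\sigma$ is large. We show that the delay needed to form these bursts outweighs what they save.

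**Theorem 1:** *Lower bounds on every network.* In the game of Section II:

(a) If $\alpha\le\dfrac{\gamma^3}{36\kappa N^2}$, then $C(\alpha)\ge r\lambda$.

(b) For every $\alpha$, we have $C(\alpha)\ge\Big(1-\dfrac{6\kappa N\alpha}{\gamma^2}\Big)r\lambda$.

*Proof:* Consider a compliant vehicle with departure time $\theta$ and travel time $D$. For a link $e=(v,w)$ of its route, define its *rank* on $e$ as the least $\xi\ge\theta$ for which $\pi_w(\xi)$ equals its exit time from $e$. The rank exists by continuity of $\pi_w$.

The mass of vehicles whose rank on $e$ is at most $\theta'$ is $S_e(\theta')$. Indeed, the two sets of vehicles differ only by those whose exit time is a value taken by $\pi_w$ on an interval of constancy, and these have zero mass.

Give each vehicle further ranks equal to $\theta$ until it has exactly $N$ ranks. At least one is added, and it accounts for $e_0$. Applying (1) along the rest of the route shows that every rank $\xi$ satisfies

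$$\pi_t(\xi)\le\theta+D.\tag{3}$$

Let $R(\theta')$ be three times the total mass of the ranks that are at most $\theta'$. Then $R$ is Lipschitz and $R'\ge3\sigma$. Put

$$\beta=3N\alpha r,\qquad B(\theta')=\beta\theta'-R(\theta').$$

Thus $B(\theta')\ge0$ is three times the mass of the ranks with $\theta\le\theta'<\xi$.

Let $W$ be the content of an auxiliary queue with initial content $W_0=\Psi(0)$, cumulative input $R$ and service rate $c$:

$$W(\theta)=\max\Big\{W_0+R(\theta)-c\theta,\ \max_{0\le\theta'\le\theta}\big[R(\theta)-R(\theta')-c(\theta-\theta')\big]\Big\}.$$

Almost everywhere, $W'=R'-c$ where $W>0$, and $W'=0$ where $W=0$. Integrating Lemma 1 from the last zero of $\Psi$, or from time $0$ if there is none, gives $\Psi\le W$. By Proposition 3,

$$L\ge\lambda-W/g.\tag{4}$$

*Part (b).* Integrating $W'$ shows that $\{\theta\le H:W(\theta)>0\}$ has measure at most $(W_0+\beta H)/c$. By (4), every vehicle departing outside this set has travel time at least $\lambda$. The claim follows because $\beta/c=6\kappa N\alpha/\gamma^2$.

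*Part (a).* By (b), we may assume $\alpha>0$. The hypothesis is equivalent to

$$6N\beta r\le cg.\tag{5}$$

In particular $\beta\le c/6$. We also have $c\le g/2$. All integrals below are over $[0,H]$.

Put $Z=W+B$. Where $W>0$ we have $Z'=\beta-c$, and elsewhere $Z'\le\beta$. Hence $(Z^2/2)'\le\beta Z-cW$, and

$$\tfrac12Z(H)^2+(c-\beta)\int W\le\tfrac12W_0^2+\beta\int B.\tag{6}$$

Let $X$ be the total of $D-\lambda$ over the compliant vehicles that depart by time $H$. For a rank $\xi$ of such a vehicle, put $\bar\xi=\min(\xi,H)$. By (3), the monotonicity of $\pi_t$ and (4),

$$\bar\xi-\theta\le D-L(\bar\xi)\le D-\lambda+W(\bar\xi)/g .$$

Summing over all ranks and multiplying by three gives

$$\int B\le3NX+\frac1g\Big(\int WR'+W(H)B(H)\Big).$$

Since $WR'=cW+WW'$ almost everywhere, the expression in parentheses is at most $c\int W+\frac12Z(H)^2$. Substituting into (6), we obtain

$$\tfrac12\Big(1-\frac\beta g\Big)Z(H)^2+\Big(c-\beta-\frac{\beta c}{g}\Big)\int W\le\tfrac12W_0^2+3N\beta X .$$

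The first coefficient is non-negative and the second is at least $c/2$. Together with (5), this gives

$$X\ \ge\ \frac{c\int W-W_0^2}{6N\beta}\ \ge\ \frac rg\int W-\frac{W_0^2}{6N\beta}.$$

Finally, by (4),

$$J(H)-r\lambda H=X+z\int(L-\lambda)\ \ge\ X-\frac rg\int W\ \ge\ -\frac{W_0^2}{6N\beta}.$$

The right-hand side does not depend on $H$, which proves (a). ∎

## V. Periodic strategies on a corridor

### A. The network

Fix $r>1$ and an integer $\nu\ge2r-1$, and put

$$h=\frac1{\nu-1},\qquad k=2(\nu-1),\qquad M=k(2\nu-1).$$

A link of capacity $2\nu^2$ is called *wide*.

*Definition 4: The corridor $G_n$.* The origin $s$ is joined to a node $o_0$ by parallel wide *entry links* with free-flow times $0,h,2h,\dots,n^2$. These are followed by $n$ stages in series, with $o_n=t$. Stage $i\in\{0,\dots,n-1\}$ has the following links.

| Link | From → to | Capacity | Free-flow time |
|---|---|---|---|
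| gate | $o_i\to w_i$ | $1$ | $0$ |
| two ramps | $o_i\to w_i$ | wide | $2$ and $3$ |
| merge link | $w_i\to o_{i+1}$ | $\nu$ | $0$ |
| bypass | $o_i\to o_{i+1}$ | wide | $1$ |

The corridor is series-parallel and has depth $N=2n+2$. An optimal flow sends rate $1$ through each gate and the rest through the bypass. Hence $\varphi(r)=n(r-1)$, the function $\varphi$ is differentiable at $r$, and $\lambda=n$.

*Proposition 4:* The static threshold of $G_n$ is $1-1/r$.

*Proof:* If $z>1$, then in every stage some followers avoid the gate. The least latency across each stage is then at least $1$, and the cost is at least $rn$. If $z\le1$, the followers fit on the gates, and the coordinator can complete their flow to the system optimum with no delays. ∎

### B. One stage

A compliant platoon arriving by the ramps builds a queue on the merge link. This queue diverts followers to the bypass while the gate empties. When the platoon has passed, the merge link discharges quickly, whereas the gate queue refills only at the rate by which the inflow exceeds $1$.

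*Lemma 2:* Consider one stage whose wide links carry no queues. Suppose that followers arrive at rate $f(x)\in[1,\nu]$ at all times $x\ge0$. Let $0=\tau_{-1}<\tau_0<\tau_1<\cdots$ satisfy

$$\int_{\tau_{j-1}}^{\tau_j-2}(f-1)\ge1\qquad(j\ge0).\tag{7}$$

For $j\ge-1$, let $\tau_j^*$ be the first time at which $\int_{\tau_j}^{\tau_j^*}(f-1)=1$.

Suppose that compliant vehicles avoid the gate, and that they enter the merge link at rate $2\nu-1$ during each interval $[\tau_j-1,\tau_j]$, $j\ge0$, and at no other time. Then the followers have a unique equilibrium in the stage, with the following properties.

1. Compliant vehicles leave the merge link at rate $\nu-\frac12$ during each interval $[\tau_j-1,\tau_j+1]$, $j\ge0$.
2. Followers cross the stage in time at most $1$. The time is exactly $1$ for those arriving outside the intervals $[\tau_j,\tau_j^*]$, $j\ge-1$.
3. Followers leave the stage at rate $1$ during $[0,1]$, and at rate $\tilde f(x)$ at time $x+1$, where

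$$\tilde f=\begin{cases}1&\text{on }[0,\tau_{-1}^*),\\ \nu&\text{on }[\tau_j,\tau_j+h),\quad j\ge0,\\ 1&\text{on }[\tau_j+h,\tau_j^*),\quad j\ge0,\\ f&\text{elsewhere.}\end{cases}$$

*Proof:* Followers never use a ramp, because the bypass is quicker. From $f\le\nu$ and (7), we have $\tau_j+h\le\tau_j^*\le\tau_{j+1}-2$.

Let $q(x)$ be the delay on the merge link when the gate discharges at rate $1$ at all times. For each $j\ge0$, it rises linearly from $0$ to $1$ on $[\tau_j-1,\tau_j]$ and falls linearly to $0$ on $[\tau_j,\tau_j+1+h]$. It is zero elsewhere. The function $\Gamma(x)=x+q(x)$ has slopes $2$, $1/\nu$ and $1$ on these three kinds of intervals, so it is strictly increasing.

In any equilibrium the actual merge delay is at most $q(x)$, which is less than $1$ for almost every $x$. At almost every time when the gate has no queue, all followers therefore choose it. Since $f\ge1$, the gate is never idle. The merge delay thus equals $q$, which proves item 1.

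Let $A(x)$ be the mass that has entered the gate by time $x$. A follower entering the gate at time $x$ leaves it at time $A(x)$, and leaves the stage at time $\Gamma(A(x))$. The equilibrium conditions are $A(0)=0$, $0\le A'\le f$, and

$$A'=f\ \text{ if }\ \Gamma(A(x))<x+1,\qquad A'=0\ \text{ if }\ \Gamma(A(x))>x+1.\tag{8}$$

Suppose that two solutions satisfy $A(x)>\tilde A(x)$. Then $\Gamma(A(x))>x+1$ or $\Gamma(\tilde A(x))<x+1$, and in both cases $A'(x)\le\tilde A'(x)$. Hence (8) has at most one solution.

Now consider the continuous function

$$A(x)=\begin{cases}\tau_j+\int_{\tau_j}^xf&\text{on }[\tau_j,\tau_j^*],\\ x+1&\text{on }[\tau_j^*,\tau_{j+1}-2],\\ (x+\tau_{j+1})/2&\text{on }[\tau_{j+1}-2,\tau_{j+1}],\end{cases}\qquad j\ge-1 .$$

It satisfies $A(x)\ge x$, so the gate is never idle, and it satisfies $0\le A'\le f$. On the second and third pieces, $\Gamma(A(x))=x+1$.

On the first piece, $A'=f$ and $A(x)\le x+1$. If $j=-1$, then $\Gamma(A(x))=A(x)$. If $j\ge0$, then $f\le\nu$ gives

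$$\Gamma(A(x))=\max\Big\{A(x),\ \tau_j+1+\frac{A(x)-\tau_j}{\nu}\Big\}\le x+1 .$$

Thus (8) and item 2 hold. By the last formula, followers leave at rate $\nu$ from time $\tau_j+1$ to time $\tau_j+1+h$, and then at rate $1$ until time $\tau_j^*+1$. For $j=-1$, they leave at rate $1$ until time $\tau_{-1}^*+1$. This proves item 3. ∎

Apart from the time shift, the stage takes the first unit of the excess $f-1$ that follows $\tau_j$ and packs it into a short pulse. Repeating this operation concentrates all the excess in pulses, and the vehicles between pulses meet almost no delay.

### C. The strategy

Let $p\le n^2$ be a positive even integer, the *period*, and put

$$\alpha=\frac{M}{rp},\qquad K=(z-1)p=(r-1)p-M .$$

We assume that $K\ge2\nu$, so that $1<z<\nu$. Fix $x_0\ge2+\max\{p,\ n/(z-1)\}$, and let

$$\tau_{i,j}=x_0+i+ih+jp\qquad(j\ge0).$$

For each $j\ge0$ the coordinator forms $k$ platoons $(l,j)$, where $0\le l<k$.

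*Formation.* For $0\le m<p/2$, the compliant flow departing during

$$[x_0+jp-2m-4,\ x_0+jp-2m-2]$$

is divided into $k$ equal shares. Share $l$ takes the entry link with free-flow time $2m+lh$. This link exists because $kh=2$ and $2m+lh<p$. Platoon $(l,j)$ then reaches $o_0$ during $[\tau_{l,j}-l-4,\ \tau_{l,j}-l-2]$, at rate $(p/2)\alpha r/k=\nu-\frac12$.

Compliant vehicles that depart before all these intervals take the quickest entry link and all the bypasses.

*Routing.* Platoon $(l,j)$ takes the bypass in every stage $i\not\equiv l\pmod k$. In a stage $i\equiv l\pmod k$, its first half takes the ramp of length $3$ and its second half takes the ramp of length $2$.

To describe the followers' flow, let $\omega$ be the function equal to $z-1$ on $[0,p)$ and to $\nu-1$ on $[p,\infty)$. Define $\chi(m)$ for real $m\ge0$ by $\int_0^{\chi(m)}\omega=m$. Explicitly,

$$\chi(m)=\frac m{z-1}\ \text{ for } m\le K,\qquad \chi(m)=p+(m-K)h\ \text{ for } m\ge K .$$

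*Proposition 5:* This strategy induces a unique equilibrium. Followers have travel time at most $n$, and compliant vehicles have travel time at most $p+n+3\lceil n/k\rceil$. In the long run, the followers spend a total time $zp-\Delta_i$ per period in stage $i$, where

$$\Delta_i=\int_i^{i+1}\chi(m)\,dm-\big(i+\tfrac12\big)h\ \ge0.\tag{9}$$

*Proof:* By Proposition 2 and the monotonicity of exit times, the followers are in equilibrium exactly when they cross the entry links and each stage as quickly as possible. They all take the entry link with free-flow time $0$, and we can then solve the stages in order.

At node $o_i$ we use the local clock $\zeta=x-x_0-i$. We prove the following statements by induction on $i$.

(i) The followers' arrival rate lies in $[1,\nu]$. It equals $1$ for $0\le x<i+i/(z-1)$, and it equals $z$ from then until $x=x_0+i$.

(ii) For $\zeta\ge ih$, this rate is $p$-periodic. It equals $1$ on $[ih,\chi(i))$ and $1+\omega(\zeta)$ on $[\chi(i),p+ih)$.

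(iii) Each platoon arrives at rate $\nu-\frac12$ for two time units. If $i'$ is the least integer with $i'\ge i$ and $i'\equiv l\pmod k$, then platoon $(l,j)$ starts to arrive at time $\tau_{i',j}-4-(i'-i)$.

These statements hold for $i=0$. Suppose that they hold for $i$. The total arrival rate at $o_i$ is at most $2\nu+k(\nu-\frac12)\le2\nu^2$, so no wide link has a queue. For $l\equiv i\pmod k$, both halves of platoon $(l,j)$ reach $w_i$ during $[\tau_{i,j}-1,\tau_{i,j}]$, at a combined rate $2\nu-1$.

Condition (7) holds for $j=0$ by (i) and the choice of $x_0$. For $j\ge1$, the excess over one period is $K$, of which at most $2(\nu-1)\le K-1$ lies in the last two time units. Lemma 2 therefore applies with $\tau_j=\tau_{i,j}$.

Item 3 of the lemma gives (i) for $i+1$. In the local clock, $\tau_0=ih$ and $\tau_0^*=\chi(i+1)$. In every period, the stage thus removes the excess on $[\chi(i),\chi(i+1))$ and places an excess $\nu-1$ on $[ih,(i+1)h)$. Reading the result on the window $[(i+1)h,\ p+(i+1)h)$ gives (ii).

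A platoon on the bypass is delayed by $1$, which preserves (iii). A platoon on the merge link starts to reach $o_{i+1}$ at time $\tau_{i,j}-1$, with its original rate and duration. Since $kh=2$, this time equals $\tau_{i+k,j}-4-(k-1)$. This completes the induction.

A compliant vehicle spends less than $p$ on its entry link, at most $4$ in a stage where it takes a ramp, and $1$ in every other stage. The bound for followers is item 2 of Lemma 2.

Finally, relative to a crossing time of $1$, the followers of one period save the total of their entry times minus the total of their shifted exit times. This saving is

$$\int_{\tau_j}^{\tau_j^*}x\big(f(x)-\tilde f(x)\big)\,dx .$$

It is the mean position of the unit of excess before it is moved, minus its mean position afterwards, which is (9). ∎

**Theorem 2:** *Near-optimality with vanishing compliance.* Let $r>1$ and $0<\varepsilon\le1$, and let $\nu\ge\max\{2r-1,\ 1+2/\varepsilon\}$ be an integer. The corridor $G_n$ has Nash cost $rn$, system optimum $(r-1)n$ and static threshold $1-1/r$. For all sufficiently large $n$:

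(a) Some strategy with $\alpha=O(n^{-2})$ has cost less than $rn$.

(b) Some strategy with $\alpha=O(n^{-1})$ has cost at most $(1+\varepsilon)(r-1)n$. Under this strategy, no follower travels longer than the Nash latency $n$, and no compliant vehicle travels longer than $(1+\varepsilon)n$.

Both strategies are eventually periodic and induce a unique equilibrium. The implied constants depend only on $r$, $\varepsilon$ and $\nu$.

*Proof:* We use the strategy above with two choices of $p$. In both cases $p\le n^2$ and $K\ge2\nu$ for large $n$. Travel times are bounded and the flows are eventually periodic, so the cost is the average over one period.

(a) By Proposition 5, the cost is at most

$$rn+\frac1p\Big(M(p+3n)-\sum_{i<n}\Delta_i\Big).$$

Take $p=2\lfloor\eta n^2\rfloor$, where $\eta=\min\{\frac12,\ \frac1{16M(r-1)}\}$. For large $n$ we have $K\ge n$. Since $h\le\frac{1}{2(r-1)}$, equation (9) gives

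$$\sum_{i<n}\Delta_i=\frac{n^2}2\Big(\frac1{z-1}-h\Big)\ge\frac{n^2}{4(r-1)} .$$

On the other hand, $M(p+3n)\le\frac{n^2}{8(r-1)}+3Mn$. The cost is therefore less than $rn$ for large $n$, and $\alpha=M/(rp)=O(n^{-2})$.

(b) Take $p=2\lfloor\varepsilon n/(16r)\rfloor$, so that $\alpha=O(n^{-1})$. For $i\ge K$, equation (9) gives $\Delta_i=p-Kh$. The followers' cost in such a stage is

$$z-\Delta_i/p=(z-1)(1+h).$$

There are at most $K+1$ other stages, and the followers' cost in each is at most $r$. The total cost is thus at most

$$n(r-1)(1+h)+r(K+1)+M(1+4n/p).$$

Here $h\le\varepsilon/2$ and $rK\le\varepsilon(r-1)n/8$, and the remaining terms are bounded in $n$. This proves the cost bound for large $n$.

Since $3/k\le3\varepsilon/4$, a compliant vehicle travels for at most $(1+7\varepsilon/8)n+3$. This is at most $(1+\varepsilon)n$ for large $n$. ∎

## VI. Stackelberg thresholds

### A. General and series-parallel networks

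*Corollary 1:* Every network satisfies

$$\alpha^\star\ \ge\ \frac{\gamma^3}{36\kappa N^2}\ \ge\ \frac{\gamma^3}{18N^3}.$$

Now fix an integer demand $r\ge2$ and a number $0<\eta<1/r$. Consider the series-parallel networks with integer capacities, $\lambda>0$ and depth at most $N$. As $N\to\infty$:

1. The infimum of their dynamic thresholds is $\Theta(N^{-2})$.
2. The infimum of the compliance rates for which one of them has $C(\alpha)\le(1-\eta)r\lambda$ is $\Theta(N^{-1})$.

*Proof:* The lower bounds follow from Theorem 1 and Proposition 1, using $\gamma\ge1/r$ for integer data. The upper bounds follow from Theorem 2, with $\varepsilon$ chosen so that $(1+\varepsilon)(r-1)\le(1-\eta)r$. ∎

### B. Parallel networks with horizontal queues

The gain of Theorem 2 cannot occur in the setting of [10]. The notation of this subsection is local.

Consider parallel links with $a_1<\dots<a_m$. For $\ell\ge a_j$, let $\hat x_j(\ell)>0$ be the largest flow that link $j$ carries at latency $\ell$, and assume that $\hat x_j$ is non-increasing. In [10], $\hat x_j(a_j)$ is the capacity, and for $\ell>a_j$ the function $\hat x_j$ is the inverse of the congested latency. Fluid queues correspond to constant $\hat x_j$.

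Let $\alpha<1$, and put

$$\Lambda(\ell)=\sum_{j:\,a_j\le\ell}\hat x_j(\ell),\qquad k=\min\{j:z\le\Lambda(a_j)\},\qquad b_j=\max(a_j,a_k).$$

The static optimal Stackelberg cost, attained by the non-compliant first (NCF) strategy [10, Eq. (22)], can be written as

$$C_{\rm NCF}(\alpha)=\min\Big\{\sum_jb_jx_j:\ 0\le x_j\le\hat x_j(b_j),\ \sum_jx_j=r\Big\}.\tag{10}$$

Indeed, filling the links in order solves (10) and gives that expression. We assume that $k$ exists and that (10) is feasible.

We allow any link dynamics whose exit times $T_j$ are locally Lipschitz, satisfy $T_j(\theta)\ge\theta+a_j$, and are related to the inflow rates $f_j$ by

$$f_j(\theta)\le\hat x_j\big(T_j(\theta)-\theta\big)\,T_j'(\theta)\quad\text{for almost every }\theta.\tag{11}$$

In words, vehicles that experience latency $\ell$ leave at rate at most $\hat x_j(\ell)$.

**Theorem 3:** *Parallel networks.* Under these assumptions, every equilibrium induced by a time-varying strategy has cost at least $C_{\rm NCF}(\alpha)$.

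*Proof:* For almost every $\theta$, each quickest link has $T_j'=1+L'$. Summing (11) over these links gives $z\le(1+L')\Lambda(L)$.

If $L<a_k$, then $\Lambda(L)\le\max_{j<k}\Lambda(a_j)<z$, so $L'$ is bounded below by a positive constant. Hence $L\ge a_k$ from some time $\theta_0$ on. Vehicles that enter link $j$ after $\theta_0$ have latency at least $b_j$, and they leave at rate at most $\hat x_j(b_j)$.

Let $m_j(H)$ be the mass that enters link $j$ during $[\theta_0,H]$. If $m_j(H)\ge(1+2\eta)\hat x_j(b_j)H$ for some $\eta>0$, then a mass $\eta\,\hat x_j(b_j)H$ has travel time at least $\eta H$.

It follows that, along any sequence $H\to\infty$ on which $J(H)/H$ is bounded, every limit point of $(m_j(H)/H)_j$ is feasible for (10). Since $J(H)\ge\sum_jb_jm_j(H)$, the result follows. ∎

## VII. Numerical example

Take $r=2$, $\nu=3$ and $p=200$. Then $h=\frac12$, $k=4$, $M=20$ and $K=180$. The compliance rate is $5\%$, while the static threshold is $50\%$.

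A platoon spends on average $(p-h)/2$ on the entry links, and $3$ in each stage where it takes the ramps. When $k$ divides $n$, the cost of the strategy is therefore exactly

$$rn+\frac Mp\Big(\frac{p-h}2+hn\Big)-\frac1p\sum_{i<n}\Delta_i .$$

| Stages $n$ | Nash cost | Cost of the strategy | Ratio |
|---|---|---|---|
| 40 | 80 | 89.5 | 1.119 |
| 100 | 200 | 199.7 | 0.998 |
| 180 | 360 | 329.5 | 0.915 |
| 1000 | 2000 | 1559.5 | 0.780 |

On a short corridor, forming the platoons costs more than it saves. This delay is paid once, whereas the platoons are reused along the whole corridor. As $n\to\infty$ the ratio tends to $(1+h)/2=0.75$. Larger values of $\nu$, with correspondingly longer periods, bring this limit arbitrarily close to the optimal ratio $0.5$.

## VIII. Discussion and concluding remarks

The existence of a Stackelberg threshold extends to every single origin–destination fluid queueing network with constant feasible demand, and to all time-varying strategies. Its static value, however, can be very misleading once bottlenecks occur in series. With $r=100$ in Theorem 2, a static coordinator gains nothing below $99\%$ compliance, while a periodic one is nearly optimal with arbitrarily small compliance on a long enough corridor. With $r$ close to $1$, the factor gained over the Nash equilibrium is arbitrarily large.

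Theorems 1 and 2 concern queues that do not spill back and whose discharge rate does not fall with congestion. Such queues describe kinematic-wave roads with triangular fundamental diagrams and exit bottlenecks, as long as no queue reaches an upstream junction [15]. The strictly decreasing congested branch of [10] is covered here only on parallel networks. The construction also needs long corridors and precise timing, and we have not studied its robustness.

Two questions remain open. On general networks with integer capacities and fixed integer demand, the smallest threshold lies between orders $N^{-3}$ and $N^{-2}$, and we do not know whether the factor $\kappa$ is necessary. We also do not know whether the threshold stays positive when queues can spill back.
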